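# Short Proofs for Symmetry Breaking in the $k$-Machine Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short proofs of the bounds of Konrad, Pemmaraju, Riaz, and Robinson (DISC 2019) for *maximal independent set (MIS)* in the $k$-machine model, with a random vertex partition and polylogarithmic bandwidth. On graphs with $n$ vertices and $m$ edges, $\tilde O(\min\{n/k,\,m/k^2\})$ rounds suffice with high probability, and $\tilde\Omega(n/k^2)$ rounds are necessary in the worst case. The upper bound, and the simulation theorem for beeping algorithms behind it, follow from counting matchings, with no routing scheme. The lower bound follows from a six-vertex gadget and Hoeffding's inequality, with no information theory. It holds for all $k\ge2$ and every fixed error probability below 1.

The same two arguments settle the complexity of *2-ruling sets* in this model up to polylogarithmic terms: $\tilde O(n/k^2)$ rounds suffice with high probability, and $\tilde\Omega(n/k^2)$ rounds are necessary when $k\ge3$.

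# 1 Introduction

When a large graph is spread over a few machines, even a problem with a fast local algorithm can be expensive, because many edges share each communication link. MIS is the basic example. It is the case $\beta=1$ of the $\beta$-*ruling set* problem, which asks for an independent set that comes within distance $\beta$ of every vertex. Konrad et al. [8] proved the following result, which we take as the main theorem of their paper.

▶ **Main Theorem** ([8, Theorems 1, 4 and 9]). *In the $k$-machine model with polylogarithmic bandwidth:*

1. *A beeping algorithm with $T$ rounds and message complexity $msg$ can be simulated in $\tilde O(msg/k^2+T)$ rounds with high probability.*
2. *An MIS can be found in $\tilde O(\min\{n/k,\,m/k^2\})$ rounds with high probability.*
3. *An MIS algorithm with constant error probability needs $\tilde\Omega(n/k^2)$ rounds.*

Our purpose is to prove all three parts by simpler means.

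**The $k$-machine model**

In the model of Klauck et al. [7], $k$ machines, $2\le k\le n$, work in synchronous rounds. In a round, each machine can send up to $B$ bits to each other machine. Every vertex of the input graph is placed on a uniformly random machine, independently, and $V_i$ denotes the set placed on machine $i$. A machine knows $n$, the IDs of its vertices and their neighbors, and the machines that host those neighbors. It must output which of its own vertices belong to the solution. An algorithm has *error* $\varepsilon$ if, on every graph, it fails with probability at most $\varepsilon$ over the partition and its coins.

Our upper bounds take $B=\Theta(\log n)$, enough for an ID and a few control bits. Our lower bounds allow any $B\ge1$, shared coins, and public knowledge of the partition. As in [7], $\tilde O$ hides polylogarithmic factors and an additive polylogarithmic term. *With high probability (whp)* means with probability at least $1-1/n$. Logarithms are binary.

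## 1.1 Main Contributions

**The MIS upper bound.** The proof in [8] divides the vertices into degree classes and bounds the traffic leaving and entering each machine by a case analysis with Chernoff bounds. It then delivers the traffic by a randomized routing scheme, analyzed through negative correlation. We let each machine discard redundant beeps and send the others directly. The beeps left on a link correspond to a matching, and one application of the binomial theorem shows that this matching is small.

**The MIS lower bound.** The proof in [8] makes an entropy estimate for a 14-vertex gadget, amplifies it by a direct sum argument, and transfers it to a random-partition communication model. We use a six-vertex gadget, depending on two bits $x,y$, in which *every* MIS has exactly $3-xy$ vertices. The algorithm's freedom to choose among many solutions, which [8] identifies as the obstacle, is then irrelevant. Hoeffding's inequality and a union bound finish the proof, and show that an algorithm that is too fast succeeds with exponentially small probability.

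**Ruling sets.** As a further application, we compute a 2-ruling set in $\tilde O(n/k^2)$ rounds whp. Together with the MIS bound, this implies both $k$-machine ruling set bounds of [8] (Theorems 14 and 23 there). We also prove the conjectured $\tilde\Omega(n/k^2)$ lower bound for 2-ruling sets when $k\ge3$. The restriction is necessary, since two machines need no communication [8]. These results answer Questions 2 and 3 of [8].

## 1.2 Related Work

The closest work is [8], which improved the $\tilde O(\min\{n/k,\,m/k^2+\Delta/k\})$ MIS bound of [7] for graphs of maximum degree $\Delta$. We keep its idea of going through beeping algorithms. We also keep the outline of its hard instance: disjoint gadgets, each a matching with hidden edges on both sides, of which a constant fraction are divided suitably by the partition. Reducing $k$-machine lower bounds to two parties goes back to [7].

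Graphs whose maximal independent sets all have the same size are the *well-covered* graphs of Plummer [10]. The private neighbors used in Section 2.1 are a standard device in domination theory. Correlating an output with random signs is in the spirit of the discrepancy bound for inner product [4]. A union bound over transcripts is also standard. For instance, Chang et al. [3] combine transcript guessing with parallel repetition to prove a two-party lower bound for edge coloring. We need no repetition theorem, because our gadget satisfies a linear identity.

Our ruling set algorithm combines the marking schedule of Afek et al. [1] with the neighbor-sampling test of Pai et al. [9], whose algorithm uses $\tilde O(n)$ messages but $O(\Delta\log n)$ rounds. We do not revisit the streaming results of [8]; see Assadi and Dudeja [2] for an improvement.

**Remark:** Section 2 proves the Main Theorem. Apart from standard tail bounds, it uses only the existence of a polylogarithmic-round beeping algorithm for MIS, as does [8]. Lemma 8 includes a proof of that fact.

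# 2 Upper and Lower Bounds for MIS

## 2.1 An $\tilde O(m/k^2)$ upper bound by counting matchings

In each round of a *beeping algorithm*, some vertices beep, and every vertex learns whether at least one of its neighbors did. A beep by $v$ counts as $\deg(v)$ messages, and $msg$ is the total count. If the algorithm is randomized, we fix its coins first. Its execution is then determined and does not depend on the partition.

▶ **Theorem 1.** *An execution of a beeping algorithm with $T$ rounds and $msg$ messages can be simulated on $k$ machines in $O(msg/k^2+T\log n)$ rounds, with probability at least $1-n^{-2}$.*

An *arc* is an ordered pair of distinct vertices, and a *matching* is a set of vertex-disjoint arcs. For $i\ne j$, an *$(i,j)$-matching* is a matching all of whose arcs go from $V_i$ to $V_j$. For a set $F$ of arcs, let $\nu(F)$ be the largest size of an $(i,j)$-matching in $F$, over all $i\neq j$.

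▶ **Lemma 2.** *Let $F_1,\dots,F_T$ be sets of arcs that do not depend on the partition. With probability at least $1-n^{-2}$,*
$$\sum_t\nu(F_t)\le\frac2{k^2}\sum_t|F_t|+4T\log n .$$

**Proof.** A fixed matching $M$ has $2|M|$ distinct endpoints, so it is an $(i,j)$-matching with probability $k^{-2|M|}$. Every subset of an $(i,j)$-matching is again one, so for some pair $(i,j)$ there are at least $2^{\nu(F)}$ of them in $F$. Hence
$$\mathbf E\,2^{\nu(F)}\le k^2\sum_{M\subseteq F}k^{-2|M|}=k^2(1+k^{-2})^{|F|}\le n^2\,2^{2|F|/k^2}.$$
Let $X$ be the average over $t$ of $\nu(F_t)-2|F_t|/k^2$. Convexity gives $\mathbf E\,2^X\le n^2$, and Markov's inequality gives $\Pr[X\ge4\log n]\le n^{-2}$. ◀

**Proof of Theorem 1.** To simulate round $t$, machine $i$ sends each other machine $j$ an inclusion-minimal set $S_{ij}$ of its beeping vertices that has the same neighbors in $V_j$ as all of its beeping vertices together. Machine $j$ knows the edges at $V_j$, so it can tell which of its vertices hear a beep.

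Let $F_t$ consist of the arcs from beeping vertices to their neighbors, so that $\sum_t|F_t|=msg$. By minimality, each $u\in S_{ij}$ has a neighbor in $V_j$ that is adjacent to no other vertex of $S_{ij}$. The arcs to these private neighbors, one for each $u$, form an $(i,j)$-matching. Thus $|S_{ij}|\le\nu(F_t)$.

The machines send one ID per link per round. They stay in step by broadcasting two control bits per round, which say whether they have more to send and whether their vertices have halted. Round $t$ therefore costs at most $1+\nu(F_t)$ rounds, and Lemma 2 bounds the total. ◀

▶ **Theorem 3.** *An MIS can be found in $\tilde O(\min\{n/k,\,m/k^2\})$ rounds whp.*

**Proof.** There is a beeping algorithm that finds an MIS in $T=O(\log^2n)$ rounds with probability at least $1-n^{-3}$ ([1], or Lemma 8 below; see [6] for a faster one). It has $msg\le2mT$, so Theorem 1 gives $\tilde O(m/k^2)$ rounds. The same simulation also takes $\tilde O(n/k)$ rounds, because $|S_{ij}|\le|V_i|$ and, by a Chernoff bound, $\max_i|V_i|=O(n/k+\log n)$ with probability at least $1-n^{-3}$. ◀

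## 2.2 An $\tilde\Omega(n/k^2)$ lower bound from a six-vertex gadget

For an algorithm that stops within $T$ rounds, put $L=2^{(B+1)k^2T}$. In one round a directed link has at most $2^{B+1}$ possible contents, including silence. So any set of machines has at most $L$ possible *transcripts* of incoming messages.

▶ **Theorem 4.** *There is an absolute constant $c>0$ such that, for all $n\ge6$ and $k\ge2$, every $T$-round algorithm finds an MIS with probability at most $3Le^{-cn}$ on some $n$-vertex graph of maximum degree at most 3. In particular, for every fixed $\varepsilon<1$, an $\varepsilon$-error MIS algorithm needs $\Omega(n/(Bk^2))$ rounds.*

We use Hoeffding's inequality [5]: a sum of $N$ independent variables, each confined to an interval of length $r$, exceeds its mean by $\lambda N$ or more with probability at most $e^{-2\lambda^2N/r^2}$. The same bound holds below the mean.

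### 2.2.1 A Single Gadget

For bits $x,y$, the graph $H(x,y)$ has sides $U=\{u_1,u_2,u_3\}$ and $W=\{w_1,w_2,w_3\}$ and the three edges $u_iw_i$. It also has a triangle on $U$ if $x=1$, and a triangle on $W$ if $y=1$.

▶ **Lemma 5.** *Every MIS of $H(x,y)$ has exactly $3-xy$ vertices.*

**Proof.** If $xy=0$, each edge $u_iw_i$ has an endpoint of degree 1, so an MIS contains exactly one of its endpoints. If $xy=1$, an MIS has at most one vertex in each triangle, and one vertex alone dominates only four of the six. ◀

### 2.2.2 Many Gadgets on $k$ Machines

Run a $T$-round algorithm on a random graph. The *view* of a set $P$ of machines consists of the partition, all coins, and the edges incident to the vertices on $P$.

▶ **Lemma 6.** *Suppose that, conditioned on the view of $P$, the variables $\sigma_1,\dots,\sigma_N\in[-1,1]$ are independent and have mean zero. Let $a_1,\dots,a_N\in[-h,h]$ be determined by the view and the output of $P$. Then for $\lambda>0$,*
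$$\Pr\Big[\sum_g\sigma_ga_g\ge\lambda N\Big]\le L\,e^{-\lambda^2N/(2h^2)}.$$

**Proof.** Fix the view. The output of $P$ is now a function of its incoming transcript, so the vector $(a_g)$ has at most $L$ possible values. Apply Hoeffding's inequality to each of these fixed vectors and take a union bound. ◀

**Proof of Theorem 4.** Take $N=\lfloor n/6\rfloor$ disjoint gadgets $H(x_g,y_g)$ with sides $U_g,W_g$, and leave any remaining vertices isolated. The $2N$ bits are uniform and independent of each other and of the partition. Give $\lfloor k/2\rfloor$ machines to Alice and the others to Bob, so that each has at least a third of them. Call gadget $g$ *split* if Alice hosts all of $U_g$ and Bob hosts all of $W_g$. Gadgets are split independently, each with probability at least $3^{-6}$.

Let $I$ be the output. For a split gadget define
$$\sigma_g=(-1)^{x_g+y_g},\qquad a_g=3-|I\cap U_g|,\qquad b_g=-|I\cap W_g|,$$
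and for other gadgets let all three be 0. If $I$ is an MIS, Lemma 5 gives $a_g+b_g=x_gy_g$ for every split gadget, and therefore
$$\sum_g\sigma_ga_g+\sum_g\sigma_gb_g=\#\{g:\ g\text{ is split and }x_g=y_g=1\}.\tag{1}$$

Put $\lambda=3^{-7}/4$. The right side of (1) is a sum of $N$ independent indicators, each with mean at least $3\lambda$. It is at most $2\lambda N$ with probability at most $e^{-2\lambda^2N}$.

Alice does not see $y_g$ for any split gadget. Given her view, the $\sigma_g$ of the split gadgets are thus independent uniform signs. By Lemma 6 with $h=3$, the first sum in (1) reaches $\lambda N$ with probability at most $Le^{-\lambda^2N/18}$. The same holds for Bob and the second sum.

Equation (1) forces at least one of these three events. So $I$ is an MIS with probability at most $3Le^{-\lambda^2N/18}$, and by averaging this bound holds for some fixed choice of the bits. Since $N\ge n/12$, the first claim follows. The second follows by taking logarithms in $1-\varepsilon\le3Le^{-cn}$. ◀

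Theorems 1, 3 and 4 together prove the Main Theorem.

# 3 Tight Bounds for 2-Ruling Sets

## 3.1 An $\tilde O(n/k^2)$ upper bound

▶ **Theorem 7.** *A 2-ruling set, and hence a $\beta$-ruling set for every $\beta\ge2$, can be found in $O(n\log^3n/k^2+\log^4n)$ rounds whp.*

Algorithm 1 grows a set $I$, initially empty. A vertex is *dominated* if it is in $I$ or adjacent to $I$. It is *live* if it is not dominated and has not retired. Let $R=\lceil C\log n\rceil$ for a sufficiently large constant $C$.

---

**Algorithm 1.** For each *scale* $d=2^{\lceil\log n\rceil},\dots,4,2,1$, repeat the following $R$ times.

1. Each live, non-isolated vertex asks $R$ independent uniformly random neighbors whether they are dominated. It *retires* if one of them is.
2. Each live vertex is *marked* for this iteration, independently with probability $1/(4d)$. Marked vertices beep.
3. Each marked vertex that heard no beep joins $I$ and beeps, so its neighbors learn that they are dominated.

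---

Let $\ell(w)$ be the number of live vertices in the closed neighborhood $N[w]$. This number never increases.

▶ **Lemma 8.** *With probability at least $1-n^{-3}$, every undominated $w$ has $\ell(w)\le d$ throughout each scale $d$, and the final set $I$ is a 2-ruling set. If Step 1 is omitted, the same holds and $I$ is an MIS.*

**Proof.** The set $I$ is always independent, and the bound on $\ell$ holds in the first scale. Suppose it holds in scale $d$. Consider an execution of Step 2 at which $w$ is undominated and $\ell(w)>d/2$. For each live $u\in N[w]$, the set $N[u]\cup N[w]$ has at most $2d$ live vertices. So $u$ is its only marked vertex with probability at least $\frac1{4d}(1-\frac{2d}{4d})=\frac1{8d}$. These events are disjoint for different $u$, and each makes $w$ dominated. Thus $w$ becomes dominated with probability at least $1/16$, whatever the history.

Hence $w$ ends the scale undominated with $\ell(w)>d/2$ with probability at most $(15/16)^R$. A union bound over vertices and scales proves the bound on $\ell$, and shows that at the end every undominated $w$ has $\ell(w)\le1/2$. No vertex is then live. Each vertex is either dominated or has retired next to a dominated vertex, and without Step 1 no vertex retires. ◀

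▶ **Lemma 9.** *With probability at least $1-2n^{-3}$, the conclusion of Lemma 8 holds and every iteration of Algorithm 1 uses $O(nR)$ messages.*

**Proof.** Step 1 always uses $O(nR)$ messages. A vertex with more than half of its neighbors dominated stays live through Step 1 with probability at most $2^{-R}$. A vertex $w$ with $\ell(w)\le d$ gets $R$ or more marked neighbors with probability at most $d^R(4d)^{-R}=4^{-R}$. Exclude these events by a union bound, along with the failure of Lemma 8. Then at every Step 2,
$$\sum_{v\text{ marked}}\deg(v)\le2\sum_{w\text{ undominated}}\#\{\text{marked neighbors of }w\}\le2nR .$$
Only marked vertices beep in Steps 2 and 3. ◀

**Proof of Theorem 7.** Fix coins for which Lemma 9 holds. Simulate the beeps as in Theorem 1. Divide each Step 1 into $R$ query rounds, in each of which a vertex asks at most one neighbor. In such a round, let $F$ be the set of arcs from askers to their targets. Machine $i$ sends machine $j$ the distinct targets it has in $V_j$ and gets one bit back for each. Choosing one asker in $V_i$ per target gives an $(i,j)$-matching, since no vertex asks twice. So the query round costs $O(1+\nu(F))$ rounds.

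There are $O(\log^3n)$ beeping and query rounds, with $O(n\log^3n)$ arcs in total. None of the arc sets depends on the partition, so Lemma 2 gives the bound. ◀

## 3.2 An $\tilde\Omega(n/k^2)$ lower bound for $k\ge3$

▶ **Theorem 10.** *For $k\ge3$ and every fixed $\varepsilon<1$, an $\varepsilon$-error 2-ruling set algorithm needs $\Omega(n/(Bk^2))$ rounds, even on graphs of maximum degree at most 7.*

The gadget has three *classes*, each with seven vertices numbered $1,\dots,7$. To *join* two classes is to add the matching between equally numbered vertices. We choose one of the following eleven configurations uniformly, and give each class $X$ a weight $\sigma_X$.

| Configuration | Count | Edges | $(\sigma_X,\sigma_Y,\sigma_Z)$ |
|---|---|---|---|
| path, for each ordering $(X,Y,Z)$ | 6 | join $X,Y$; join $Y,Z$; make $Z$ a clique | $(1,1,0)$ |
| edge, for each pair $\{X,Y\}$ | 3 | join $X,Y$ | $(-1,-1,0)$ |
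| triangle, listed twice | 2 | join all three pairs | $(-1,-1,-1)$ |

Let $s=6$ for a path configuration and $s=-7$ otherwise, so that $\mathbf E\,s=(36-35)/11=1/11$.

▶ **Lemma 11.** *Every 2-ruling set $I$ of the gadget satisfies $\sum_X\sigma_X|I\cap X|\ge s$. Moreover, $\sigma_X$ has mean zero conditioned on the edges incident to $X$.*

**Proof.** In the path configuration $(X,Y,Z)$, the ball of radius 2 around a vertex of $X$ consists of the three vertices with its number. The set $I$ meets all seven balls and has at most one vertex in $Z$, so it has at least six in $X\cup Y$. In the other configurations, the classes of weight $-1$ are covered by seven cliques, so they contain at most seven vertices of $I$.

If $X$ is a clique or has no incident edges, then $\sigma_X=0$. Otherwise, if $X$ is joined only to $Y$, the configuration is the path $(X,Y,Z)$ or the edge $\{X,Y\}$, with weights $1,-1$. If $X$ is joined to both classes, the configuration is one of two paths or one of the two triangles, with weights $1,1,-1,-1$. ◀

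**Proof of Theorem 10.** Take $N=\lfloor n/21\rfloor$ disjoint, independent gadgets, padded with isolated vertices. Divide the machines into three groups, one per class, each of size at least $\lfloor k/3\rfloor\ge k/5$. Call a gadget *split* if each of its classes lies within the corresponding group. This has probability at least $5^{-21}$. For a split gadget $g$, define $s_g$ and $\sigma_{g,X}$ as above, and let $a_{g,X}$ be the number of output vertices in its class $X$. For other gadgets set all of these to 0. By Lemma 11, a correct output satisfies
$$\sum_X\sum_g\sigma_{g,X}\,a_{g,X}\ge\sum_gs_g .$$

Put $\lambda=5^{-21}/44$. The $s_g$ are independent, lie in $[-7,6]$, and have mean at least $4\lambda$. So the right side is at most $3\lambda N$ with probability at most $e^{-2\lambda^2N/169}$.

Once the partition is fixed, a group's view reveals a separate function of each gadget, so the gadgets remain independent given that view. By Lemma 11, we may apply Lemma 6 with $h=7$. Each of the three inner sums on the left thus reaches $\lambda N$ with probability at most $Le^{-\lambda^2N/98}$. A correct output forces one of these four events, so $1-\varepsilon\le4Le^{-\lambda^2N/98}$. Taking logarithms proves the theorem. ◀

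# 4 Future Work

Two questions remain open here.

1. The gap for MIS between $\tilde\Omega(n/k^2)$ and $\tilde O(\min\{n/k,\,m/k^2\})$, raised in [8], is unchanged. Can dense well-covered gadgets give a stronger lower bound?
2. For a given $\beta\ge3$, how many machines are needed before $\beta$-ruling sets require $\tilde\Omega(n/k^2)$ rounds?
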